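\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}

\title{Generalization of non-commuting Hamiltonian algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what remains of Maurer's generalization bound for Hamiltonian algorithms when the Hamiltonian is a Hermitian matrix and the hypothesis is obtained by measuring its Gibbs state. If the Hamiltonian has differences bounded by $c$ in operator norm, the probability that a single draw has generalization gap at least $\epsilon$ need not be exponentially small in the sample size $n$. For fixed $c\le\epsilon\le 1/10$ its worst case is $n^{-2+\Theta(c^2/\epsilon^2)}$. Our upper and lower bounds are non-asymptotic and independent of the dimension. A subgaussian tail survives when the Hamiltonian is a sum over the data points. This covers the quantum Gibbs algorithm, which satisfies neither pure nor R\'enyi differential privacy with parameters depending only on $c$.
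\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)\sim\mu^n$ be a sample from a space $\mathcal X$, and let $\mathcal H$ be a class of loss functions $h:\mathcal X\to[0,1]$. A stochastic algorithm assigns to the sample a probability measure $Q_\X$ on $\mathcal H$. We are interested in the generalization gap
\[
\Delta(h,\X)=\E[h(X)]-\frac1n\sum_{i=1}^n h(X_i)
\]
of one hypothesis drawn from $Q_\X$. Maurer \cite{maurer} studies algorithms of the form $dQ_\X(h)\propto e^{H(h,\X)}d\pi(h)$. He shows that if replacing one data point changes the Hamiltonian $H$ by at most $c$, then with probability at least $1-\delta$ in $\X$ and $h\sim Q_\X$
\begin{equation}\label{classical}
\Delta(h,\X)\le c+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
A gap of $\epsilon>c$ therefore has probability at most $e^{-2n(\epsilon-c)^2}$.

On a finite class such a Hamiltonian is a diagonal matrix, and $Q_\X$ is the diagonal of its normalized exponential. \emph{Does (\ref{classical}) depend on the matrix being diagonal?} Off-diagonal terms are the defining feature of quantum annealing \cite{kadowaki} and of quantum Boltzmann machines \cite{amin}, and normalized matrix exponentials also occur in classical online learning \cite{tsuda}. One might expect a routine extension, because the proof of (\ref{classical}) uses only Jensen's inequality and a martingale bound, and both have matrix versions \cite{ahlswede,tropp}. These do extend (\ref{classical}) to the posterior average of $\Delta$. For the single draw, which is the concern of \cite{maurer}, the extension turns out to be false, and we determine what replaces it.

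The obstacle is that the matrix exponential is not monotone. A diagonal Hamiltonian with bounded differences defines an exponential mechanism \cite{mcsherry}, so bounds like (\ref{classical}) also follow from pure differential privacy \cite{dwork,jung}. In contrast, an arbitrarily small perturbation of a matrix Hamiltonian can multiply the probability of an outcome by an arbitrarily large factor. Weaker notions of stability remain available. Bassily et al.\ \cite{little} bound the probability of a gap $\epsilon$ by $O((I+1)/(n\epsilon^2))$, where $I$ is the mutual information of sample and hypothesis. But $I$ can be of order $nc^2$, and then this bound does not decay with $n$ for fixed $c$.

For general quantum learners, Caro et al.\ \cite{caro} give information-theoretic bounds in expectation. Bounds in probability are given in \cite{warsi,dasgupta,leakage}, in terms of R\'enyi divergences or related measures of dependence, which have to be estimated for the algorithm at hand. PAC-Bayesian bounds for layered quantum channels appear in \cite{rodriguez}. We know of no earlier result on the tail of the gap under a stability condition on a matrix Hamiltonian.

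Our contributions are these.
\begin{itemize}
\item An upper and a lower bound for matrix Hamiltonians with differences bounded by $c$. Apart from the usual term $e^{-\Theta(n\epsilon^2)}$, the worst-case probability of a gap $\epsilon$ is of order
\[
\frac{c^2}{\epsilon^2}\,(n\epsilon^2)^{-2+\Theta(c^2/\epsilon^2)} .
\]
The dependence of the exponent on $c/\epsilon$ is present in both bounds.
\item The optimal replacement for (\ref{classical}) when $c\le n^{-1/2}$. Up to universal constants it is
\[
\sqrt{\ln(1/\delta)/n}+(c/n)^{1/3}\delta^{-1/6}.
\]
\item A proof that (\ref{classical}) holds, with $6c$ in place of $c$, whenever the Hamiltonian is an arbitrary fixed matrix plus one term for each data point. None of these matrices need commute.
\end{itemize}

\section{Notation and Preliminaries}

We follow the notation of \cite{maurer}. The variables $X,X',X_1,\dots,X_n$ are independent with law $\mu$. The sample $S^k_y\x$ is $\x$ with $x_k$ replaced by $y$, and $D^k_{y,y'}f(\x)=f(S^k_y\x)-f(S^k_{y'}\x)$. We write $L(h)=\E[h(X)]$ and $\hat L(h,\x)=\frac1n\sum_i h(x_i)$. All functions are measurable, including $(h,x)\mapsto h(x)$. The letter $C$ denotes a universal constant, which may differ between statements.

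For an operator $A$ of finite rank, $s_1(A)\ge s_2(A)\ge\dots$ are the singular values, $\|A\|=s_1(A)$, and $\|A\|_q=(\sum_i s_i(A)^q)^{1/q}$. A density matrix is a positive semidefinite matrix of trace one. We use the following standard facts \cite{bhatia,carlen}. The norms $\|\cdot\|_q$ satisfy H\"older's inequality. If $B$ has rank at most $r$, then $s_{i+r}(A+B)\le s_i(A)$. The Ky Fan sum $\sum_{j\le i}s_j(\cdot)$ is a norm, and it is monotone on positive operators. For Hermitian matrices we have the Golden--Thompson inequality $\tr e^{A+B}\le\tr[e^Ae^B]$ and the variational principle
\begin{equation}\label{variational}
\ln\tr e^A=\max_\sigma\ \tr[\sigma(A-\ln\sigma)],
\end{equation}
where $\sigma$ ranges over density matrices and the maximizer is $e^A/\tr e^A$. In particular $\ln\tr e^A$ is convex, monotone and $1$-Lipschitz in operator norm. Finally, the Dyson expansion is
\begin{equation}\label{dyson}
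e^{t(A+B)}=\sum_{k\ge0}\ \int_{t_j\ge0,\ t_0+\dots+t_k=t}e^{t_0A}Be^{t_1A}\cdots Be^{t_kA}\,dt_1\cdots dt_k .
\end{equation}

\subsection{Matrix Hamiltonian algorithms}

Fix any finite dimension $d$. The place of the a priori measure is taken by a measure $\Pi$ on $\mathcal H$ whose values are positive semidefinite $d\times d$ matrices, with $\Pi(\mathcal H)=I$. This is a general quantum measurement. It does not depend on the sample. For bounded $f:\mathcal H\to\mathbb R$ let $\Pi(f)=\int f\,d\Pi$, so that $\|\Pi(f)\|\le\sup|f|$.

A \emph{matrix Hamiltonian} is a map $H$ from $\mathcal X^n$ to the Hermitian $d\times d$ matrices. It defines the algorithm
\[
Q_\x(B)=\tr[\Pi(B)\rho_\x],\qquad \rho_\x=\frac{e^{H(\x)}}{Z(\x)},\qquad Z(\x)=\tr e^{H(\x)} .
\]
We say that $H$ has \emph{differences bounded by} $c>0$ if $\|D^k_{y,y'}H(\x)\|\le c$ for all $k,y,y',\x$. Then $\ln Z$ has differences bounded by $c$, and so
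\begin{equation}\label{twoc}
\|D^k_{y,y'}\ln\rho_\x\|\le 2c .
\end{equation}
To recover the setting of \cite{maurer} on a class $\{h_1,\dots,h_d\}$, let $\Pi(\{h_j\})$ be the projection onto the $j$-th basis vector and let $H(\x)$ be diagonal with entries $H(h_j,\x)+\ln\pi(\{h_j\})$.

It will be convenient to let functions on $\mathcal H$ act as commuting operators, by Naimark's dilation. Let $\pi=\tr\Pi$ and define $W:\mathbb C^d\to L^2(\pi;\mathbb C^d)$ by $(Wv)(h)=(d\Pi/d\pi)(h)^{1/2}v$. Then $W$ is an isometry. If we identify a bounded function $f$ on $\mathcal H$ with multiplication by $f$, then $W^*fW=\Pi(f)$.

\section{Main results}\label{main}

Suppose that two density matrices $\rho,\rho'$ commute and have nearby logarithms. Then $\rho^{1/q}-\rho'^{1/q}$ is small wherever $\rho^{1/q}$ is small. Without commutativity this fails. Our upper bound rests on a substitute, in which all the higher roots of $\rho$ take part.

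\begin{proposition}\label{key}
Let $\rho,\rho'$ be invertible $d\times d$ density matrices, $q\ge2$, and $M$ a linear map from $\mathbb C^d$ to a Hilbert space. Then
\[
\big\|M(\rho^{1/q}-\rho'^{1/q})\big\|_q^2\le 72^2\,\|\ln\rho-\ln\rho'\|^2\sum_{p\in\{2q,4q,8q,\dots\}}\frac{\|M\rho^{1/p}\|_p^2}{p^2}.
\]
\end{proposition}

We first prove an estimate in operator norm.

\begin{lemma}\label{resolvent}
Let $A,A'$ be positive semidefinite, $V$ any matrix, $t=1/q$ and $G=\int_0^t e^{-rA}Ve^{-(t-r)A'}dr$. Then $\|(q+A)G\|\le4\|V\|$.
\end{lemma}

\begin{proof}
Clearly $q\|G\|\le\|V\|$. Since $\|Ae^{-rA}\|\le1/(er)$, the range $r\in[t/2,t]$ contributes at most $\|V\|(\ln2)/e$ to $\|AG\|$. On the remaining range we integrate by parts:
\[
\int_0^{t/2}Ae^{-rA}Ve^{-(t-r)A'}dr=\Big[-e^{-rA}Ve^{-(t-r)A'}\Big]_0^{t/2}+\int_0^{t/2}e^{-rA}VA'e^{-(t-r)A'}dr .
\]
This has norm at most $(2+(\ln 2)/e)\|V\|$, and $3+2(\ln2)/e<4$.
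\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
All sums over $p$ run over $\{2q,4q,\dots\}$. Put $t=1/q$ and $V=\ln\rho-\ln\rho'$. Differentiating $\rho^r\rho'^{\,t-r}$ in $r$ shows that
\[
Y:=\rho^t-\rho'^{\,t}=\int_0^t\rho^rV\rho'^{\,t-r}dr .
\]
We bound the singular values of $MY$ one at a time. Fix $i\le d$ and let $\omega_i=\max\{s_i(\rho),s_i(\rho')\}$. Order an eigenbasis of $\rho$ by decreasing eigenvalues and let $P$ project onto the span of the vectors $i,\dots,d$. Define $P'$ from $\rho'$ in the same way. The matrices $A=P(\ln\omega_i-\ln\rho)$ and $A'=P'(\ln\omega_i-\ln\rho')$ are positive semidefinite, and $PYP'=\omega_i^{t}PG$, where $G$ is formed from $A$, $PVP'$ and $A'$ as in Lemma \ref{resolvent}. Since $Y-PYP'$ has rank at most $2(i-1)$,
\begin{equation}\label{sv}
s_{3i-2}(MY)\le s_i(MPYP')\le4\|V\|\,\omega_i^{1/q}\,s_i\big(MP(q+A)^{-1}\big).
\end{equation}

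For every $a\ge0$ there is $p\in\{2q,4q,\dots\}$ with $z=(q+a)/p\in(1/4,1/2]$. On this interval $27z^2e^{-2z}\ge1$. Hence $(q+a)^{-2}\le27\sum_pp^{-2}e^{-2a/p}$, and
\[
P(q+A)^{-2}\le27\sum_pp^{-2}Pe^{-2A/p}\le27\sum_pp^{-2}\omega_i^{-2/p}\rho^{2/p}.
\]
Multiply by $M$ on the left and $M^*$ on the right, and bound the $i$-th singular value by the average of the first $i$. By the properties of the Ky Fan norm, (\ref{sv}) becomes
\begin{equation}\label{sv2}
s_{3i-2}(MY)^2\le16\cdot27\,\|V\|^2\sum_pp^{-2}\,\omega_i^{2/q-2/p}a_{p,i},\qquad a_{p,i}=\frac1i\sum_{j\le i}s_j(M\rho^{1/p})^2 .
\end{equation}
Hardy's inequality says that the map from a sequence to its running averages has norm at most $r/(r-1)$ on $\ell^r$. As $p\ge4$, it gives $\|(a_{p,i})_i\|_{\ell^{p/2}}\le2\|M\rho^{1/p}\|_p^2$. Since $\sum_i\omega_i\le2$, H\"older's inequality then gives
\[
\big\|(\omega_i^{2/q-2/p}a_{p,i})_i\big\|_{\ell^{q/2}}\le4\|M\rho^{1/p}\|_p^2 .
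\]
Also $\|MY\|_q^2\le3\|(s_{3i-2}(MY)^2)_i\|_{\ell^{q/2}}$, because singular values decrease. Take the $\ell^{q/2}$-norm in (\ref{sv2}), use the triangle inequality, and note that $3\cdot16\cdot27\cdot4=72^2$.
\end{proof}

\subsection{Bounded differences}

\begin{theorem}\label{upper}
Let $Q$ have a matrix Hamiltonian with differences bounded by $c$, and let $\epsilon>0$ satisfy $n\epsilon^2\ge4$. Then, for $\X\sim\mu^n$ and $h\sim Q_\X$,
\[
\Pr\{\Delta(h,\X)\ge\epsilon\}\le e^{-n\epsilon^2/10}+C\,\frac{c^2}{\epsilon^2}\,(n\epsilon^2)^{-2+Cc^2/\epsilon^2}.
\]
\end{theorem}

The proof tilts the algorithm towards the bad event and exchanges one data point with an independent copy. The exchange is the basic step of stability theory \cite{bousquet}. Its use under a tilt is familiar from Stein's method for concentration \cite{chatterjee,paulin} and from the monitor argument of \cite{monitor}. Here we apply it in infinitely many Schatten norms, which Proposition \ref{key} links by a recursion.

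\begin{proof}
We may assume $\epsilon\le1$. Put $T=n\epsilon^2$ and $\gamma=c/\epsilon$, and for $q\in\{2,4,8,\dots\}$ define
\[
\chi_\x(h)=\exp\Big(-\frac{n\epsilon}2\big(\epsilon-\Delta(h,\x)\big)_+\Big),\qquad F_q(\x)=\chi_\x^{1/q}\,W\rho_\x^{1/q},
\]
\[
N_q=\big(\E\|F_q(\X)\|_q^q\big)^{1/q},\qquad B_q=\sum_{p\in\{q,2q,4q,\dots\}}\frac{N_p^2}{p^2}.
\]
Then $0<N_q\le1$, and $N_2^2=\E_\X\E_{h\sim Q_\X}[\chi_\X(h)]\ge\Pr\{\Delta\ge\epsilon\}$. We will show that
\begin{equation}\label{recursion}
N_q^2\le\frac{2q}Te^{-T/(5q)}+\kappa\,q^2B_{2q},\qquad\text{where }\kappa=(144\gamma)^2 .
\end{equation}
Fix $q$, write $F=F_q$ and $R=(FF^*)^{q/2}$, and note that $R\ge0$ and $\E\tr R(\X)=N_q^q$. We estimate $J=\E\tr[\Delta(\cdot,\X)R(\X)]$ from both sides.

\emph{Upper estimate.} Let $\X^k=S^k_{X'}\X$ and $f_k(h)=h(X')-h(X_k)$. Exchanging $X'$ and $X_k$ gives
\[
J=\frac1n\sum_k\E\tr[f_kR(\X)]=\frac1{2n}\sum_k\E\tr\big[f_k\big(R(\X)-R(\X^k)\big)\big].
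\]
We have $|f_k|\le1$, and $R$ is a product of $q$ factors $F$ or $F^*$. Telescope this product and apply H\"older's inequality to the trace and then to the expectation. This yields
\[
J\le\frac q2N_q^{q-1}\max_k\big(\E\|F(\X)-F(\X^k)\|_q^q\big)^{1/q}.
\]
Now decompose
\[
F(\X)-F(\X^k)=\chi_\X^{1/q}W\big(\rho_\X^{1/q}-\rho_{\X^k}^{1/q}\big)+\big((\chi_\X/\chi_{\X^k})^{1/q}-1\big)F(\X^k).
\]
To the first term we apply Proposition \ref{key} with $M=\chi_\X^{1/q}W$. For $p>q$ we have $M\rho_\X^{1/p}=\chi_\X^{1/q-1/p}F_p(\X)$, so $\|M\rho_\X^{1/p}\|_p\le\|F_p(\X)\|_p$. By (\ref{twoc}), the triangle inequality in $L^{q/2}$ and the monotonicity of moments, the first term has norm $(\E\|\cdot\|_q^q)^{1/q}$ at most $144c\sqrt{B_{2q}}$. In the second term $|\ln(\chi_\X/\chi_{\X^k})|\le\epsilon/2$, so the multiplier has modulus at most $e^{\epsilon/(2q)}-1\le0.6\,\epsilon/q$. Thus
\[
J\le72\,qc\sqrt{B_{2q}}\,N_q^{q-1}+0.3\,\epsilon N_q^q .
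\]

\emph{Lower estimate.} Let $g=(0.8\,\epsilon-\Delta(\cdot,\X))_+$, so that $\Delta\ge0.8\,\epsilon-g$. Pointwise on $\mathcal H$,
\[
g\chi_\X^{2/q}=ge^{-n\epsilon g/q}e^{-T/(5q)}\le\eta:=\frac{\epsilon q}{eT}e^{-T/(5q)} .
\]
As $\|\rho_\X^{1/q}\|_q=1$, H\"older's inequality gives $\tr[gR]\le\|g^{1/2}F\|_q^2\|F\|_q^{q-2}\le\eta\|F\|_q^{q-2}$. Hence
\[
J\ge0.8\,\epsilon N_q^q-\eta N_q^{q-2}.
\]

Combine the two estimates and divide by $\epsilon N_q^{q-2}$:
\[
\frac{N_q^2}2\le\frac\eta\epsilon+72\,q\gamma\sqrt{B_{2q}}\,N_q\le\frac\eta\epsilon+\frac{N_q^2}4+(72\,q\gamma)^2B_{2q}.
\]
This implies (\ref{recursion}).

\emph{Solution of the recursion.} Since $B_q=B_{2q}+N_q^2/q^2$, we have
\[
B_q\le(1+\kappa)B_{2q}+\frac2{T^2}\cdot\frac Tq\,e^{-T/(5q)} .
\]
From $ze^{-z/5}\le2\int_{z/2}^ze^{-t/5}dt$ it follows that the numbers $(T/q)e^{-T/(5q)}$ sum to at most $10$. If $q_0\ge4$ is the smallest power of two with $q_0\ge T$, then $B_{q_0}\le\frac43T^{-2}$. It takes at most $\log_2T$ steps to descend from $q_0$ to $4$, so
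\[
B_4\le(1+\kappa)^{\log_2T}\cdot22\,T^{-2}\le22\,T^{-2+2\kappa}.
\]
Finally (\ref{recursion}) with $q=2$ gives $N_2^2\le e^{-T/10}+88\,\kappa\,T^{-2+2\kappa}$.
\end{proof}

\subsection{A matching lower bound}

The first term in Theorem \ref{upper} is needed, up to the constant in the exponent, even for a class with one element. The next result shows that the second term is needed too, including the correction to the exponent $-2$.

\begin{theorem}\label{lower}
(Proof in Section \ref{prooflower}) Let $0<c\le\epsilon\le1/10$ and $n\epsilon^2\ge4$. There are finite sets $\mathcal X$ and $\mathcal H$, a distribution $\mu$, a measure $\Pi$ whose values are diagonal projections, and a real symmetric Hamiltonian with differences bounded by $c$, such that the following holds. With probability at least $1/80$ in $\X\sim\mu^n$ there is $h\in\mathcal H$ with
\[
\Delta(h,\X)\ge\epsilon\quad\text{and}\quad Q_\X(\{h\})\ge\frac1C\,\frac{c^2}{\epsilon^2}\,(n\epsilon^2)^{-2+c^2/(C\epsilon^2)} .
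\]
\end{theorem}

Here is the idea, with $T=n\epsilon^2$. Among $e^{\Theta(T)}$ independent hypotheses the empirically best one has a gap of $\epsilon$, and it leads the runner-up by about $1/\epsilon$ data points. Give all these hypotheses a diagonal entry $-\Theta(T)$, which makes their classical weight negligible, and add one state with diagonal entry near $0$. Bounded differences allow us to connect this state to the leader by an off-diagonal entry of order $c/\epsilon$. The top eigenvector then has amplitude about $c/(\epsilon T)$ at the leader, and squaring explains the exponent $-2$. The correction comes from about $\log_2T$ layers of intermediate states, through which the amplitudes of many paths add up.

Inverting the two theorems gives bounds in the form of (\ref{classical}).

\begin{corollary}\label{quantile}
(Proof in Section \ref{proofcor}) (i) Let $Q$ have a matrix Hamiltonian with differences bounded by $c$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ in $\X\sim\mu^n$ and $h\sim Q_\X$
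\[
\Delta(h,\X)\le C\left(c\sqrt{\ln(e+nc^2)}+\sqrt{\frac{\ln(2/\delta)}n}+\Big(\frac cn\Big)^{1/3}\delta^{-1/6}\right).
\]
The factor $\sqrt{\ln(e+nc^2)}$ cannot be replaced by a constant.

(ii) Let $c\le n^{-1/2}$, $n\ge400$ and $\delta\le e^{-44}$. The smallest number which bounds $\Delta(h,\X)$ with probability at least $1-\delta$, for all such algorithms and all distributions, is within universal constant factors of
\[
\min\left\{1,\ \sqrt{\frac{\ln(1/\delta)}n}+\Big(\frac cn\Big)^{1/3}\delta^{-1/6}\right\}.
\]
\end{corollary}

\subsection{Additive Hamiltonians}

The Hamiltonian in Theorem \ref{lower} has to identify the leader, which is a highly nonlinear function of the sample. When the data points enter separately, the subgaussian tail returns.

\begin{theorem}\label{additive}
Let $Q$ have the Hamiltonian $H(\x)=H_0+\sum_{i=1}^nV_i(x_i)$, where all matrices are Hermitian and $\|V_i(y)-V_i(y')\|\le c$ for all $i,y,y'$.

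(i) For every $\lambda>0$
\[
\ln\E_\X\E_{h\sim Q_\X}\big[e^{\lambda\Delta(h,\X)}\big]\le\frac n8\Big(\frac\lambda n+12c\Big)^2 .
\]

(ii) For $\delta\in(0,1)$, with probability at least $1-\delta$ in $\X\sim\mu^n$ and $h\sim Q_\X$
\[
\Delta(h,\X)\le6c+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{theorem}

\begin{proof}
(i) Put $u=\lambda/n$ and $v=2c$. The claimed bound is $n(u+6v)^2/8\ge3v\lambda$. As $\Delta\le1$, we may assume $v\le1/3$.

Move the means $\E[V_i(X)]$ into $H_0$, and let $Z_0=\tr e^{H_0}$. Then subtract the scalar $\tr[e^{H_0}V_i(y)]/Z_0$ from $V_i(y)$, which does not change $Q$. We now have
\[
\E[V_i(X)]=0,\qquad\tr[e^{H_0}V_i(y)]=0,\qquad\|V_i(y)\|\le v .
\]
Taking $\sigma=e^{H_0}/Z_0$ in (\ref{variational}) shows that $Z(\x)\ge Z_0$ for every $\x$.

Expand $e^{H(\x)}$ by (\ref{dyson}) with $A=H_0$ and $B=\sum_iV_i(x_i)$. For $\alpha\in\mathbb N_0^n$ let $R_\alpha(\x)$ be the sum of the terms which contain each $V_i(x_i)$ exactly $\alpha_i$ times. With $k=\sum_i\alpha_i$ there are $k!/\prod_i\alpha_i!$ such terms. Each has trace norm at most $Z_0v^k/k!$, by H\"older's inequality with exponents $1/t_j$. Hence
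\[
e^{H(\x)}=\sum_\alpha R_\alpha(\x),\qquad\|R_\alpha(\x)\|_1\le Z_0\prod_i\frac{v^{\alpha_i}}{\alpha_i!}.
\]
With $w_i(h)=e^{u(L(h)-h(X_i))}$ we obtain
\[
\E_\X\E_{h\sim Q_\X}[e^{\lambda\Delta}]\le\frac1{Z_0}\sum_\alpha\E\tr\Big[\Pi\Big(\prod_iw_i\Big)R_\alpha(\X)\Big].
\]
In the term with index $\alpha$ we can modify the factors $w_i$, one after the other, without changing the expectation.
\begin{itemize}
\item If $\alpha_i=0$, then $R_\alpha$ does not depend on $X_i$. We replace $w_i(h)$ by its mean, which is at most $e^{u^2/8}$ by Hoeffding's lemma.
\item If $\alpha_i=1$, then $R_\alpha$ has mean zero in $X_i$. We subtract $e^{uL(h)}(1+e^{-u})/2$ from $w_i(h)$, which leaves a factor of modulus at most $(e^u-1)/2$.
\item If $\alpha_i\ge2$, we keep $w_i(h)\le e^u$.
\end{itemize}
Now use $|\tr[\Pi(f)R_\alpha]|\le\sup|f|\,\|R_\alpha\|_1$. The sum over $\alpha$ factorizes:
\[
\E_\X\E_{h\sim Q_\X}[e^{\lambda\Delta}]\le\Big(e^{u^2/8}+\frac{e^u-1}2\,v+e^u(e^v-1-v)\Big)^n .
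\]
From $\sinh t\le te^{t^2/6}$ we get $e^u-1\le ue^{u/2+u^2/24}\le3ue^{u^2/8}$. Also $e^u\le e^2e^{u^2/8}$, and $e^v-1-v\le0.6\,v^2$ for $v\le1/3$. The bracket is therefore at most
\[
e^{u^2/8}\Big(1+\frac32uv+\frac92v^2\Big)\le e^{(u+6v)^2/8}.
\]

(ii) By Markov's inequality, with probability at least $1-\delta$,
\[
\Delta(h,\X)\le\frac\lambda{8n}+3c+\frac{18nc^2+\ln(1/\delta)}\lambda .
\]
The best $\lambda$ gives $3c+\sqrt{9c^2+\ln(1/\delta)/(2n)}$, which is at most the stated bound.
\end{proof}

\section{Applications}

\subsection{The quantum Gibbs algorithm}

For $\beta>0$ and any Hermitian matrix $H_0$ let
\[
H(\x)=H_0-\beta\,\Pi\big(\hat L(\cdot,\x)\big).
\]
If the hypotheses are indexed by spin configurations and $H_0$ is a transverse field, then $\rho_\x$ is the equilibrium state of a quantum annealer whose energy function is the training error. Theorem \ref{additive} applies with $c=\beta/n$. With probability at least $1-\delta$, one measurement returns a hypothesis with
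\begin{equation}\label{gibbs}
\Delta(h,\X)\le\frac{6\beta}n+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
The confidence term is exactly the classical one. Neither the dimension nor the size, locality or sign pattern of $H_0$ enters.

The bound does not follow from pure or R\'enyi differential privacy. Take $d=2$, $\mathcal X=\{0,1\}$, the hypotheses $h_1\equiv0$, $h_2(x)=x$, $h_3\equiv1$, and
\[
\Pi(\{h_1\})=\frac12\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\Pi(\{h_2\})=\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
with the remaining mass on $h_3$. For any $\Lambda>0$ we can choose $H_0$ so that, up to a multiple of the identity,
\[
H(\x)=\begin{pmatrix}0&v\\v&-\Lambda\end{pmatrix},\qquad v=\frac\beta{4n}\sum_ix_i .
\]
At $\x=0$ the outcome $h_1$ has probability at most $e^{-\Lambda}$. At a neighboring sample its probability is asymptotic to $v^2/(2\Lambda^2)$ as $\Lambda\to\infty$. So for fixed $\beta$ and $n$ all R\'enyi divergences of order greater than one between neighboring outputs can be arbitrarily large, while (\ref{gibbs}) is unaffected.

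\subsection{PAC-Bayes bounds with data-dependent priors}

Theorem 1 of Rivasplata et al.\ \cite{rivasplata} implies that for fixed $\lambda>0$, with probability at least $1-\delta$, all probability measures $P$ on $\mathcal H$ satisfy
\[
\lambda\,\E_{h\sim P}[\Delta(h,\X)]\le KL(P,Q_\X)+\ln\E_\X\E_{h\sim Q_\X}[e^{\lambda\Delta}]+\ln(1/\delta).
\]
By Theorem \ref{additive} (i), the middle term is $O(\lambda^2/n+nc^2)$ for additive matrix Hamiltonians. They can therefore serve as priors, just like the Hamiltonians in \cite{maurer}.

Under bounded differences alone no bound of this form is true. With $c=1/n$ and $\lambda=\sqrt n$ it would give a gap of $O(\ln n/\sqrt n)$ whenever $KL(P,Q_\X)=O(\ln n)$. But Theorem \ref{lower} provides, with probability at least $1/80$, a point mass $P$ with gap at least $1/10$ and $KL(P,Q_\X)\le4\ln n+O(1)$. The remedy is to measure the divergence before the measurement, by $S(\sigma,\rho)=\tr[\sigma(\ln\sigma-\ln\rho)]$. The proof is a direct combination of the Jensen step in \cite{maurer} with the argument of Ahlswede and Winter \cite{ahlswede}.

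\begin{proposition}
Let $H$ have differences bounded by $c$, and let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ in $\X\sim\mu^n$, all density matrices $\sigma$ satisfy
\[
\lambda\tr\big[\sigma\,\Pi(\Delta(\cdot,\X))\big]\le S(\sigma,\rho_\X)+\frac n2\Big(\frac\lambda n+2c\Big)^2+\ln(1/\delta).
\]
In particular $\E_{h\sim Q_\X}[\Delta(h,\X)]\le4c+\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
By (\ref{twoc}), the martingale differences $M_k$ of $G=\ln\rho_\X+\lambda\Pi(\Delta(\cdot,\X))$ have norm at most $a=2c+\lambda/n$. On $[-a,a]$ we have $e^t\le\cosh a+(t/a)\sinh a$, so $\E[e^{M_k}\mid X_1,\dots,X_{k-1}]\le e^{a^2/2}I$. Apply the Golden--Thompson inequality $n$ times, and then Jensen's inequality:
\[
\E\tr e^G\le e^{na^2/2}\tr e^{\E G}=e^{na^2/2}\tr e^{\E\ln\rho_\X}\le e^{na^2/2}.
\]
The first claim follows from Markov's inequality and (\ref{variational}). For the second take $\sigma=\rho_\X$ and optimize $\lambda$.
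\end{proof}

Together with Theorem \ref{lower}, this separates the two kinds of guarantee which hold side by side in \cite{maurer}. For one and the same algorithm, the posterior average of the gap can have a subgaussian tail while a single draw overfits with polynomially small probability.

\section{Conclusion and future directions}

Without commutativity, bounded differences of the Hamiltonian give a single draw a polynomial tail, which we have determined up to universal constants in the prefactor and in the correction to the exponent. The subgaussian bound remains valid for additive Hamiltonians and for posterior averages.

We have not optimized constants, and Theorem \ref{upper} is informative only when $c/\epsilon$ is below a small universal threshold. The exact exponent, as a function of $c$ and $\epsilon$, is open. It would also be interesting to treat Hamiltonians which are sums of terms depending on $k$ data points each, and to see how the tail passes from Theorem \ref{additive} to Theorem \ref{lower} as $k$ grows.

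\begin{thebibliography}{99}
\small
\bibitem{ahlswede} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory}, 48, 2002.
\bibitem{amin} M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy and R. Melko. Quantum Boltzmann machine. \emph{Phys. Rev. X}, 8, 2018.
\bibitem{little} R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. \emph{ALT}, 2018.
\bibitem{monitor} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{bousquet} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{carlen} E. Carlen. Trace inequalities and quantum entropy: an introductory course. \emph{Contemp. Math.}, 529, 2010.
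\bibitem{caro} M. C. Caro, T. Gur, C. Rouz\'e, D. Stilck Fran\c{c}a and S. Subramanian. Information-theoretic generalization bounds for learning from quantum data. arXiv:2311.05529, 2023.
\bibitem{chatterjee} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 138, 2007.
\bibitem{dasgupta} A. Dasgupta, N. A. Warsi and M. Hayashi. Privacy implies stability: information-theoretic generalization bounds for quantum learning. arXiv:2602.01177, 2026.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{jung} C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. arXiv:1909.03577, 2019.
\bibitem{kadowaki} T. Kadowaki and H. Nishimori. Quantum annealing in the transverse Ising model. \emph{Phys. Rev. E}, 58, 1998.
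\bibitem{maurer} A. Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469, 2024.
\bibitem{mcsherry} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{leakage} New generalization bounds for quantum learning via $f$-divergences and maximal leakage. arXiv:2612.06325, 2026.
\bibitem{paulin} D. Paulin, L. Mackey and J. A. Tropp. Efron--Stein inequalities for random matrices. \emph{Ann. Probab.}, 44, 2016.
\bibitem{rivasplata} O. Rivasplata, I. Kuzborskij, C. Szepesv\'ari and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. \emph{NeurIPS}, 2020.
\bibitem{rodriguez} P. Rodriguez-Grasa, M. C. Caro, J. Eisert, E. Gil-Fuster, F. J. Schreiber and C. Bravo-Prieto. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964, 2026.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
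\bibitem{tsuda} K. Tsuda, G. R\"atsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6, 2005.
\bibitem{warsi} N. A. Warsi, A. Dasgupta and M. Hayashi. Generalization bounds for quantum learning via R\'enyi divergences. arXiv:2505.11025, 2025.
\end{thebibliography}

\appendix

\section{Remaining proofs of Section \ref{main}}

Throughout, $T=n\epsilon^2$ and $\gamma=c/\epsilon$.

\subsection{A binomial estimate}

\begin{lemma}\label{binomial}
Let $0<\epsilon\le1/10$ and $T\ge4$. Let $\xi$ be binomial with parameters $n$ and $1/2$, $\theta=\lceil n/2+n\epsilon\rceil$ and $p_0=\Pr\{\xi\ge\theta\}$. Then $e^{-10T-2}\le p_0\le e^{-2T}$, and
\[
\Pr\{\xi\ge\theta-t\}\le e^{10\epsilon t}p_0\quad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
For $1\le j\le n/2+2n\epsilon$,
\[
\frac{\Pr\{\xi=j\}}{\Pr\{\xi=j-1\}}=\frac{n-j+1}j\ge\frac{1-4\epsilon}{1+4\epsilon}\ge e^{-9\epsilon}.
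\]
Let $1\le k\le\theta$. Since $n\epsilon\ge4/\epsilon$, we have $k-1+\lceil1/\epsilon\rceil\le n/2+2n\epsilon$. Therefore
\[
\frac{\Pr\{\xi\ge k\}}{\Pr\{\xi=k-1\}}\ge\sum_{j=1}^{\lceil1/\epsilon\rceil}e^{-9\epsilon j}\ge\frac{1-e^{-9}}{e^{9\epsilon}-1}\ge\frac1{e^{10\epsilon}-1},
\]
where the last step uses $e^{9\epsilon}-1\le0.9(e^{10\epsilon}-1)$. So $\Pr\{\xi\ge k-1\}\le e^{10\epsilon}\Pr\{\xi\ge k\}$, and this is trivially true for $k\le0$ as well. Iterating $\lfloor t\rfloor$ times proves the displayed claim. With $t=n\epsilon+1$ it gives $1/2\le e^{10T+1}p_0$. The upper bound on $p_0$ is Hoeffding's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{prooflower}

\emph{A tree of states.} Take $\theta$ and $p_0$ from Lemma \ref{binomial}. Define integers $\nu$ and $m$ by
\[
1/40<2^\nu p_0\le1/20,\qquad2^{m-1}\le\nu<2^m .
\]
The lemma and $T\ge4$ give $T\le\nu\le15T$, and so $T\le2^m\le30T$.

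Call the strings $a\in\{0,1\}^\nu$ leaves. For $0\le l<m$ let $a_l$ be the prefix of $a$ of length $2^l-1$, and let $a_m=a$. The strings $a_l$ are the nodes of level $l$, and there are at most $2^{2^l-1}$ of them. The root $a_0$ is the empty string. For leaves $a\ne a'$ let $l(a,a')<m$ be the largest $l$ with $a_l=a'_l$. Our matrices are indexed by the nodes $z$, with basis vectors $e_z$.

\emph{The learning problem.} A data point $x$ consists of one bit $x(a)$ for each leaf, and $\mu$ is uniform. The class $\mathcal H$ consists of the functions $h_a(x)=1-x(a)$ and the constant $1/2$. Set $\Pi(\{h_a\})=e_ae_a^*$ and give the remaining projection to the constant. The scores $\xi_a=\sum_iX_i(a)$ are independent binomial variables, and $\Delta(h_a,\X)=\xi_a/n-1/2$.

Put $\tau_l=2^l/(40\epsilon)$ and consider the disjoint events
\[
\mathcal E_a=\big\{\xi_a\ge\theta,\ \text{and }\xi_{a'}\le\theta-2\tau_{l(a,a')}\text{ for all }a'\ne a\big\}.
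\]
On $\mathcal E_a$ we have $\Delta(h_a,\X)\ge\epsilon$. At most $2^{\nu+1-2^l}$ leaves $a'$ have $l(a,a')=l$. By Lemma \ref{binomial}, the probability that some $a'\neq a$ violates its condition is at most
\[
\sum_{l<m}2^{\nu+1-2^l}e^{2^l/2}p_0\le\frac1{10}\sum_{j\ge1}\Big(\frac{\sqrt e}2\Big)^j\le\frac12 .
\]
By independence $\Pr\mathcal E_a\ge p_0/2$. Hence one of the events $\mathcal E_a$ occurs with probability at least $1/80$.

\emph{The Hamiltonian.} Let $g=\gamma/640$. Define $b_m=1$ and, for $0\le l<j\le m$,
\[
b_l=g\Big(\sum_{i>l}b_i^2\Big)^{1/2},\qquad w_{lj}=\frac{g\,b_j}{b_l}.
\]
Then
\begin{equation}\label{weights}
\sum_{j>l}w_{lj}^2=1,\qquad\sum_{j>l}g\,w_{lj}b_j=b_l,\qquad b_0^2=g^2(1+g^2)^{m-1}.
\end{equation}
For a leaf $a$ and $r\in\mathbb R$ let
\[
\phi_l(r)=\min\{\tau_l,(2\tau_l-r)_+\},\qquad
U_a(r)=\frac c4\sum_{l<m}\phi_l(r)\sum_{j>l}w_{lj}\big(e_{a_l}e_{a_j}^*+e_{a_j}e_{a_l}^*\big).
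\]
Regarding the scores as functions of $\x$, put
\[
r_a(\x)=\max_{a'\ne a}\big(\xi_{a'}-\xi_a+2\tau_{l(a,a')}\big).
\]
Let $\Lambda$ be diagonal, with entry $\Lambda_l=2^{l+2}$ at the nodes of level $l$, and note that $c\tau_l/4=g\Lambda_l$. The Hamiltonian is
\[
H(\x)=-\Lambda+U(\x),\qquad U(\x)=\sum_aU_a(r_a(\x)).
\]

\emph{Bounded differences.} The nonzero rows and columns of $U_a(r)$ belong to the set
\[
I_a(r)=\{a\}\cup\{a_l:l<m,\ r<2\tau_l\},
\]
which shrinks as $r$ grows. For fixed $\x$ the sets $I_a(r_a(\x))$ are pairwise disjoint. Indeed, a common node $a_l=a'_l$ would give $r_a+r_{a'}<4\tau_l\le4\tau_{l(a,a')}$, whereas $r_a+r_{a'}\ge4\tau_{l(a,a')}$ by definition.

The inner sum in the definition of $U_a(r)$ has norm one, by (\ref{weights}). The function $\phi_l$ is $1$-Lipschitz and varies only on $(\tau_l,2\tau_l)$, and these intervals are disjoint. So $\|U_a(r)-U_a(r')\|\le(c/4)|r-r'|$.

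Let $\x$ and $\x'$ differ in one data point. Then $|r_a(\x)-r_a(\x')|\le2$. The matrix $U_a(r_a(\x))-U_a(r_a(\x'))$ thus has norm at most $c/2$, and it is supported on $I_a(\min\{r_a(\x),r_a(\x')\})$. Divide the leaves into two groups, according to whether $r_a(\x)\le r_a(\x')$. Within each group the supports are disjoint, so $\|H(\x)-H(\x')\|\le c$.

\emph{The partition function.} The matrix $\Lambda^{-1/2}U(\x)\Lambda^{-1/2}$ is block diagonal, and each block has at most one node of each level. Its entry between levels $l\ne j$ is at most $g2^{-|j-l|/2}$. Its row sums, and hence its norm, are at most $5g\le1/2$. So $H(\x)\le-\Lambda/2$ and
\[
Z(\x)\le\sum_{l\ge0}2^{2^l-1}e^{-2^{l+1}}\le1 .
\]
It follows that
\begin{equation}\label{amplitude}
Q_\x(\{h_a\})\ge(e^{H(\x)})_{aa}\ge\big((e^{H(\x)/2})_{a_0a}\big)^2 .
\end{equation}

\emph{The amplitude at the leader.} On $\mathcal E_a$ we have $r_a\le0$, so the entry of $U$ between $a_l$ and $a_j$ is $g\Lambda_lw_{lj}$ for $l<j$. Expand $(e^{H/2})_{a_0a}$ by (\ref{dyson}) with $A=-\Lambda$, $B=U$ and $t=1/2$. All terms are nonnegative. We keep only the paths $a_{l_0},\dots,a_{l_k}$ with $0=l_0<\dots<l_k=m$. Such a path contributes
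\[
\prod_{j=1}^kg\Lambda_{l_{j-1}}w_{l_{j-1}l_j}\cdot\int_{t_j\ge 0,\ t_0+\dots+t_k=1/2}\exp\Big(-\sum_{j=0}^kt_j\Lambda_{l_j}\Big)\,dt_1\cdots dt_k .
\]
We have $e^{-t_0\Lambda_0}\ge e^{-2}$. Without this factor, the integral equals $\prod_{j\ge1}\Lambda_{l_j}^{-1}$ times the probability that a sum of independent exponential variables with rates $\Lambda_{l_1},\dots,\Lambda_{l_k}$ is at most $1/2$. The mean of that sum is at most $\sum_{l\ge1}2^{-l-2}=1/4$, so the probability is at least $1/2$. The factors $\Lambda_l$ telescope to $\Lambda_0/\Lambda_m=2^{-m}$, and the path contributes at least
\[
\frac{2^{-m}}{2e^2}\prod_{j=1}^kg\,w_{l_{j-1}l_j}.
\]
By the second identity in (\ref{weights}) and $b_m=1$, these products sum to $b_0$ over all paths. From (\ref{amplitude}), $T\le2^m\le30T$ and $2^{g^2}\le1+g^2\le2$, we conclude that on $\mathcal E_a$
\[
Q_\X(\{h_a\})\ge\frac{4^{-m}}{4e^4}\,g^2(1+g^2)^{m-1}\ge\frac{g^2\,T^{-2+g^2}}{7200\,e^4}.
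\]
Since $g=c/(640\epsilon)$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{quantile}}\label{proofcor}

Let $C_1$ and $C_2$ be the constants in Theorems \ref{upper} and \ref{lower}.

(i) Let $\epsilon$ be the stated bound, with a constant $C\ge3$. Then $T\ge C^2\ln(2/\delta)\ge4$ and $\gamma^2\le1/\ln(e+nc^2)$. Hence
\[
\gamma^2\ln T=\gamma^2\ln(nc^2)+\gamma^2\ln(1/\gamma^2)\le2 .
\]
Theorem \ref{upper} gives
\[
\Pr\{\Delta\ge\epsilon\}\le e^{-T/10}+C_1e^{2C_1}\frac{c^2}{n^2\epsilon^6},
\]
which is at most $\delta$ if $C$ is large enough.

Suppose the bound held without the logarithmic factor, for some $C\ge1$. Fix $c=1/(40C)$ and take $\delta=(nc^2)^{-2}$. For large $n$ the bound is at most $3Cc<1/10$, so $\Pr\{\Delta\ge1/10\}=O(n^{-2})$ uniformly over all algorithms. This contradicts Theorem \ref{lower} with $\epsilon=1/10$.

(ii) For $c\le n^{-1/2}$ the first term in (i) is at most a constant times the second. Together with $\Delta\le1$ this proves the upper bound. For the lower bound let
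\[
\epsilon_1=\sqrt{\frac{\ln(1/\delta)}{11n}},\qquad\epsilon_2=\Big(\frac{c^2}{160\,C_2n^2\delta}\Big)^{1/6},\qquad\epsilon=\min\big\{1/10,\max\{\epsilon_1,\epsilon_2\}\big\}.
\]
The assumptions give $T\ge4$, and so $c\le\epsilon$. If $\epsilon\le\epsilon_1$, a single hypothesis whose loss is a fair coin has $\Pr\{\Delta\ge\epsilon\}\ge e^{-10T-2}>e^{-11T}\ge\delta$, by Lemma \ref{binomial}. Otherwise $\epsilon\le\epsilon_2$, and Theorem \ref{lower} gives an algorithm with $\Pr\{\Delta\ge\epsilon\}\ge c^2/(80\,C_2n^2\epsilon^6)>\delta$. \qed

\section{Table of notation}

\begin{tabular}{l|l}
\hline
$\mathcal X$, $\mu$, $\X$ & data space, data distribution, sample of size $n$\\
$\mathcal H$ & class of loss functions with values in $[0,1]$\\
$L$, $\hat L$, $\Delta$ & expected loss, empirical loss, and $L-\hat L$\\
$S^k_y$, $D^k_{y,y'}$ & substitution and partial difference in the $k$-th data point\\
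$\Pi$, $W$ & matrix-valued a priori measure and its dilation, $W^*fW=\Pi(f)$\\
$H$, $Z$, $\rho$ & matrix Hamiltonian, $Z=\tr e^H$, $\rho=e^H/Z$\\
$Q_\x$ & law of the hypothesis, $Q_\x(B)=\tr[\Pi(B)\rho_\x]$\\
$c$, $T$, $\gamma$ & bound on the differences of $H$, $T=n\epsilon^2$, $\gamma=c/\epsilon$\\
$s_i$, $\|\cdot\|$, $\|\cdot\|_q$ & singular values, operator norm, Schatten norm\\
$KL$, $S(\cdot,\cdot)$ & relative entropy of measures and of density matrices\\
\hline
\end{tabular}

\end{document}
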